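# Shielding Regular Safety Properties in Interval POMDPs: 2EXPTIME-Complete with Known Supports, Undecidable Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Shields for reinforcement learning are often built on learned models, whose state is hidden and whose transition probabilities are only approximately known. Their infinite-horizon guarantees typically assume that a finite lookahead reveals the risk. We determine when this can be justified for regular safety properties in interval POMDPs. If the support of every transition is known, a doubly exponential lookahead is sufficient and sometimes necessary, and safety-constrained policy optimization can be solved to any accuracy in doubly exponential time. This is optimal: distinguishing risk near 0 from risk near 1 is 2EXPTIME-complete. If transitions may vanish, the same problem is undecidable and no computable lookahead suffices. Both complexity lower bounds hold in a fixed environment with arbitrarily narrow intervals, with the safety automaton as the only input.

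## 1 Introduction

A shield watches a reinforcement learning (RL) agent and replaces actions that would endanger a formal safety property [1]. In stochastic environments some risk is usually unavoidable, so probabilistic shields keep the probability of ever violating the property below a threshold [13, 14]. The strongest guarantees are available when the state is observed and the transition kernel is known.

Goodall and Belardinelli [11] ask what can be guaranteed when the dynamics must be learned. Their framework RecReg, which builds on Recovery RL [23], admits an action if a backup policy can keep the subsequent risk small. Its model-based guarantee has two hypotheses: the learned kernel is close to the true one, and excessive risk is visible within some finite horizon $H^*$ (their Assumption 1). The analysis concerns fully observed states. The deep variant applies the same test to a latent model of a partially observed environment, with $H^*$ as a hyperparameter.

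This leaves a basic question: *if the state is hidden and the model is only approximately correct, how far must a shield look ahead, and can a near-optimal backup policy be computed at all?*

**Contributions.** We answer this question for interval POMDPs, in which an adversarial nature resolves the model error at every step. The answer depends on whether the model determines which transitions are possible.

- With known supports, any policy that is safe for a doubly exponential number of steps can be made safe forever, with its risk multiplied by at most $1+\eta$ (Theorem 1). This gives a doubly exponential algorithm for the constrained problem of [11] in this setting (Theorem 2).
- The algorithm is optimal. Distinguishing risk near 0 from risk near 1 is 2EXPTIME-complete (Theorem 3).
- Without known supports, the same distinction is undecidable (Theorem 4). A sufficient lookahead exists but cannot be computed (Corollary 1).

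The two complexity lower bounds are the main technical results.

**Related work.** Carr et al. [3] shield POMDPs with known supports, for probability-one specifications. Hamel-De le Court et al. [12] shield robust MDPs, with an optimality guarantee when the observed history determines the state. Scarbro and Mangal [21] shield interval POMDPs over a finite horizon, with a safety bound that decays geometrically in the horizon. For exactly known POMDPs, near-optimal finite-memory policies exist [7], which implies that the optimal risk can be approximated. Chakraborty et al. [4] synthesize safe controllers in that setting.

Robust POMDPs correspond to partially observable stochastic games [2, 16], whose qualitative problems are well studied [6]. The classical inapproximability results [8, 17] concern a partially informed player who wants to *reach* a target. They do not cover our setting, where that player wants to avoid the target and the opponent sees everything. We know of no earlier classification of approximate safety in this setting.

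We use several earlier ideas. Winning sets come from Reif [20]. Theorem 1 is a controlled, adversarial relative of the doubly exponential halting bound of Condon and Lipton [8]. The vector recursion follows [19, 22], and the shield is a vector-valued version of the budget shields in [12, 13]. The reductions use the standard random-prime fingerprint, the guess-a-secret pattern of [10], and Freivalds' comparison of counters by rare events [8, 9]. The new difficulty is that nature sees every coin used by these tests.

## 2 Preliminaries

**Environment.** An *interval POMDP* has finite sets $S$, $A$ and $O$ of states, actions and observations, an initial state $s_0$, an observation map $\mathrm{obs}:S\to O$, and rewards $R:S\times A\to[0,1]$. Each triple $(s,a,s')$ has a closed interval of probabilities. We write $\mathcal U(s,a)$ for the set of distributions on $S$ that respect these intervals, and assume it is nonempty. All input numbers are rational and written in binary.

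The model has *known supports* if each interval is either $\{0\}$ or has a positive lower end. In that case $p$ denotes the least positive lower end.

**Policies and nature.** A *transcript* is a sequence $a_0o_1\dots a_{t-1}o_t$ of actions and observations. A policy $\pi$ maps transcripts to distributions on $A$. By Kuhn's theorem [15], allowing private random memory, or mixing deterministic policies, gives the same laws of play.

A *nature* $\nu$ sees all states and actions up to and including $a_t$, and chooses the law of $s_{t+1}$ from $\mathcal U(s_t,a_t)$. This is the dynamic semantics used in robust shielding [12]. It covers a fixed unknown kernel, as well as model errors that depend on the history.

**Regular safety property.** States carry labels, which are read by a deterministic finite automaton (DFA) with state set $Q$. Accepting states are absorbing and represent violation. We work in the product $X=S\times Q$, which inherits observations, intervals and rewards from $S$. In particular, the automaton state is not observed. Let $n=|X|$, let $x_0$ be the initial product state, and let $F\subseteq X$ be the set of violating states.

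**Risk.** Let $\mathrm{risk}^\nu_H(\pi)$ be the probability of entering $F$ within $H$ steps, and $\mathrm{risk}^\nu(\pi)$ the probability of ever entering it. Omitting $\nu$ denotes the supremum over natures. The optimal risks are
$$\rho_H=\inf_\pi \mathrm{risk}_H(\pi),\qquad \rho=\inf_\pi \mathrm{risk}(\pi).$$

**Problem statement.** For $\gamma\in[0,1)$, let $V(\pi)=\inf_\nu(1-\gamma)\,\mathbb E\sum_t\gamma^tR(s_t,a_t)$. The problem of [11] becomes
$$\text{maximize } V(\pi)\quad\text{subject to}\quad \mathrm{risk}(\pi)\le\epsilon. \tag{1}$$

Our lower bounds concern a much weaker task. For fixed $\eta\in(0,1/2)$, the promise problem $\mathrm{Gap}_\eta$ is to distinguish $\rho\le\eta$ from $\rho\ge1-\eta$.

## 3 Recovery-based Shielding in Interval POMDPs

We first define backup policies and their shields, and then treat known and unknown supports in turn. All proofs are in Appendix A.

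**Winning sets.** For $B\subseteq X$, let $\mathrm{Post}(B,a,o)$ be the set of possible successors of $B$ under action $a$ that have observation $o$. Define
$$\mathcal W_0=\{B: B\cap F=\emptyset\},\qquad \mathcal W_{j+1}=\{B\in\mathcal W_0:\exists a\ \forall o\ \ \mathrm{Post}(B,a,o)\in\mathcal W_j\}.$$
These families decrease, so they stabilize by step $K=2^n$. We call the members of $\mathcal W_K$ *winning*. Each winning set $B$ has an action $a_B$ for which every $\mathrm{Post}(B,a_B,o)$ is winning. Playing $a_B$ and updating $B$ therefore avoids $F$ forever, provided the true state started in $B$.

**Backup policy.** Since the state is hidden, a risk budget is a vector $r\in[0,1]^X$. Given an action $a$ and a vector $r^o$ for each observation, define
$$\mathbf B(a,(r^o))(x)=\max_{P\in\mathcal U(x,a)}\sum_y P(y)\,r^{\mathrm{obs}(y)}(y).$$
A *certificate* is a finite set $G$ of budgets, all equal to 1 on $F$, in which every $r$ satisfies
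$$r\ \ge\ \sum_j\lambda_j\,\mathbf B(a_j,(r_j^o))$$
for some probability vector $\lambda$, actions $a_j$ and budgets $r_j^o\in G$. With current budget $r$, the backup policy draws $j\sim\lambda$, plays $a_j$, observes $o$, and adopts $r_j^o$.

**Action replacement.** Fix allowances $\epsilon_t\ge0$. With current budget $r_t$, the shield admits a proposed action $a$ if there are $r^o\in G$ with $\mathbf B(a,(r^o))\le r_t+\epsilon_t$. It then adopts $r^o$ on observing $o$. Otherwise it takes one step of the backup policy.

**Proposition 1 (Constraint satisfaction).** *For every task policy and every nature, the shield started with $r_0\in G$ violates the property with probability at most $r_0(x_0)+\sum_t\epsilon_t$.*

The question is whether a certificate with $r_0(x_0)$ close to $\rho$ can be found.

### 3.1 Known Supports

An *$H$-step recovery plan* acts for $H$ steps, names a winning set $B$ using its transcript and private randomness, and then follows the strategy for $B$. Its failure probability is $\mathrm{fail}^\nu=\Pr(x_H\notin B)$, which bounds its infinite-horizon risk.

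**Theorem 1 (Finite lookahead).** *Assume known supports. Let $T\ge0$ be an integer, let $\eta>0$, and put*
$$H=T+K\lceil p^{-K}/\eta\rceil,\qquad K=2^n.$$
*For every policy $\pi$ there is an $H$-step recovery plan $\pi'$ that acts as $\pi$ for the first $T$ steps and satisfies, for every nature $\nu$,*
$$\mathrm{risk}^\nu(\pi')\le\mathrm{fail}^\nu(\pi')\le(1+\eta)\,\mathrm{risk}^\nu_H(\pi).$$
*In particular, $\rho_H\le\rho\le(1+\eta)\rho_H$.*

Thus the finite-horizon hypothesis can be dropped, at the price of a factor $1+\eta$ and a modified backup. The modification uses only the supports and $p$. Since the inequality holds for each nature separately, it also applies to a fixed unknown kernel.

**Theorem 2 (Synthesis).** *Assume known supports. Given $\epsilon,\eta\in(0,1)$, an algorithm running in doubly exponential time either correctly reports that (1) is infeasible, or returns a certificate and a finite-memory policy $\hat\pi$ such that*
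$$\mathrm{risk}(\hat\pi)\le r_0(x_0)\le(1+\eta)\epsilon,\qquad V(\hat\pi)\ge V(\pi)-\eta$$
*for every $\pi$ feasible in (1). Here $r_0$ is a member of the certificate.*

Winning sets can be computed in exponential time, so one might hope for the same bound on probabilistic shielding. The next theorem rules this out unconditionally, by the time hierarchy theorem.

**Theorem 3 (Complexity).** *For every $\eta\in(0,1/2)$, $\mathrm{Gap}_\eta$ with known supports is 2EXPTIME-complete. For every rational $\delta\in(0,1/5]$, hardness holds in one fixed environment whose intervals have width at most $2\delta$.*

In the reduction, the policy survives only by learning a secret bit from a very weak signal. It produces the signal by writing out a computation. A correct computation gives the signal a tiny positive bias, which nature cannot remove and repetition can amplify. Any incorrect computation makes the bias nonpositive, and nature can then cancel it exactly. Model uncertainty thus turns a doubly exponentially small quantity into a constant difference in risk.

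The doubly exponential horizon in Theorem 1 is also necessary.

**Proposition 2.** *Fix $\eta\in(0,1/2)$. In the environment of Theorem 3 there are DFAs with $\mathrm{poly}(\ell)$ states for which $\rho\ge1-\eta$, while $\rho_H\le H\,2^{-2^\ell}$ for every $H$.*

Under partial observability, the distance to an accepting DFA state can therefore be a very poor guide to the lookahead.

### 3.2 Unknown Supports

A confidence interval for a transition that has never been observed has the form $[0,\delta]$. Allowing such intervals makes the problem undecidable.

**Theorem 4 (Undecidability).** *For every rational $\delta\in(0,1)$ there is a fixed environment, with intervals of width at most $\delta$, in which $\mathrm{Gap}_\eta$ is undecidable for every $\eta\in(0,1/2)$.*

Here the policy must write out the run of a counter machine, and halting is a violation. Nature can secretly request a statistical audit of two consecutive configurations. Audits of a correct run slightly favor the policy. We show that any policy that makes halting too unlikely leaves some audit favoring nature. Because nature can switch off all other audits, it can amplify this advantage however small it is.

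Nature's choices in this construction are mixtures of four distributions. Theorem 4 therefore also shows that, in finite stochastic games against a fully informed opponent, the safety probability that a partially informed player can guarantee is inapproximable.

**Corollary 1.** *In every interval POMDP, $\rho_H\to\rho$. However, no algorithm computes from the model and the DFA a horizon $H$ with $\rho\le\rho_H+1/2$.*

## 4 Conclusion

With hidden state and model error, finite-lookahead shielding can be justified when the transition supports are known. The required horizon is doubly exponential, and approximating the optimal risk is 2EXPTIME-complete. When transitions may vanish, no positive bound on the interval width restores decidability.

Theorems 3 and 4 use a history-dependent nature and environments in which some probabilities are exact. They do not determine the complexity when nature must commit to a single kernel.

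## A Proofs

### A.1 Proof of Proposition 1

Condition on the entire history and the proposed action. Whether the action is admitted or replaced, the definition of $\mathbf B$ bounds the conditional mean of $r_{t+1}(x_{t+1})$ by $r_t(x_t)+\epsilon_t$. Budgets are nonnegative and equal 1 on $F$, so
$$\Pr(x_t\in F)\le\mathbb E\,r_t(x_t)\le r_0(x_0)+\sum_{j<t}\epsilon_j.$$
Since $F$ is absorbing, letting $t\to\infty$ proves the claim. ∎

### A.2 Proof of Theorem 1

View $\pi$ as drawing a deterministic policy $\sigma$ in advance. Let $m=\lceil p^{-K}/\eta\rceil$ and $t_j=T+jK$.

For $0\le j<m$, consider the continuation of $\sigma$ after the transcript at time $t_j$. Let $B_j$ be the set of states outside $F$ from which every possible path under this continuation avoids $F$ for $K$ steps. By induction on $i$, a set that one deterministic policy keeps out of $F$ for $i$ steps belongs to $\mathcal W_i$. Hence $B_j$ is winning.

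Fix $\nu$. If $x_{t_j}\notin B_j\cup F$, some path of length at most $K$ that is consistent with $\sigma$ leads to $F$. This path is followed with probability at least $p^K$, whatever nature does. Thus, under $\pi$ and $\nu$,
$$p^K\Pr(x_{t_j}\notin B_j\cup F)\le\Pr\big(F\text{ is first entered during }(t_j,t_{j+1}]\big).$$
The events on the right are disjoint, and $t_m=H$. Also $\Pr(x_{t_j}\in F)\le\mathrm{risk}_H^\nu(\pi)$. Therefore
$$\frac1m\sum_{j<m}\Pr(x_{t_j}\notin B_j)\le\Big(1+\frac{p^{-K}}m\Big)\mathrm{risk}_H^\nu(\pi)\le(1+\eta)\,\mathrm{risk}_H^\nu(\pi). \tag{2}$$

The plan $\pi'$ privately draws $\sigma$ and an independent uniform $j<m$. It follows $\sigma$ until time $t_j$, then follows the strategy for $B_j$, and names its updated winning set at time $H$. Until $t_j$ the play has the same law as under $\pi$, and the plan can fail only if $x_{t_j}\notin B_j$. So (2) bounds its failure probability. The plan does not depend on $\nu$. ∎

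### A.3 Proof of Theorem 2

Let $T=\lceil\ln(2/\eta)/(1-\gamma)\rceil$, so that $\gamma^T\le\eta/2$. Take $H$ from Theorem 1 with accuracy $\eta/2$, and set $g=1/\lceil2(H+1)/(\eta\epsilon)\rceil$.

**Algorithm.** We use pairs $z=(r,c)\in[0,1]^X\times[0,1]^X$, where $c$ bounds lost reward. The backup of a tuple $(z^o)$ under action $a$ is the pair
$$\Big(\mathbf B(a,(r^o)),\ \ (1-\gamma)(1-R(\cdot,a))+\gamma\,\mathbf B(a,(c^o))\Big).$$
A *grid point* is a pair whose coordinates are multiples of $g$.

For each winning set $B$, put $z_B=(1-\mathbf 1_B,\,1)$. Let $Z_0$ consist of the grid points that dominate a convex combination of the $z_B$. Let $Z_{t+1}$ consist of the grid points that dominate a convex combination of backups of tuples from $Z_t$.

Among the points of $Z_H$ with $r(x_0)\le(1+\eta)\epsilon$, return one minimizing $c(x_0)$, and call it $(r_0,c_0)$. If there is none, report infeasibility.

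**Soundness.** The pair $z_B$ dominates the backup of $(z_{\mathrm{Post}(B,a_B,o)})_o$ under $a_B$. Hence every point of $Z=\bigcup_{t\le H}Z_t$ dominates a convex combination of backups from $Z$. The first components of these points form a certificate.

Let $\hat\pi$ keep a point of $Z$ in memory and follow these convex combinations. The proof of Proposition 1 gives $\mathrm{risk}(\hat\pi)\le r_0(x_0)$. Likewise, under every nature,
$$(1-\gamma)\sum_{j<t}\gamma^j(1-R(x_j,a_j))+\gamma^tc_t(x_t)$$
is a bounded supermartingale. So $V(\hat\pi)\ge1-c_0(x_0)$.

**Completeness.** Associate with a $t$-step recovery plan the pair $z$ that lists, for each starting state, its worst-case failure probability and its worst-case expected value of
$$(1-\gamma)\sum_{j<t}\gamma^j(1-R(x_j,a_j))+\gamma^t.$$
Nature can choose its continuation separately after every action and successor. So $z$ is the average, over the plan's first action, of the backups of the pairs of its continuations.

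Backups are monotone and nonexpansive in the supremum norm, and rounding up costs at most $g$. By induction, $Z_t$ contains a point that is at most $z+(t+1)g$.

Now let $\pi$ be feasible in (1), and apply this to the plan given by Theorem 1. At $x_0$, the pair of that plan is at most $\big((1+\eta/2)\epsilon,\ 1-V(\pi)+\gamma^T\big)$. Since $(H+1)g\le\eta\epsilon/2$, some point of $Z_H$ has $r(x_0)\le(1+\eta)\epsilon$ and $c(x_0)\le1-V(\pi)+\eta$.

**Running time.** Both $H$ and $1/g$ are at most doubly exponential in the input length. There are $(1+1/g)^{2n}$ grid points and at most $|A|(1+1/g)^{2n|O|}$ backups. Each backup and each domination test is computed by linear programming. The total time is doubly exponential. ∎

### A.4 Proof of Theorem 3

Membership follows from Theorem 2, with threshold $\eta$ and an accuracy $\eta'$ such that $(1+\eta')\eta<1-\eta$. We prove hardness.

In this proof and in A.6, the environment state records the last action and observation, and distinct states have distinct labels. The DFA is then an unobserved finite *monitor* that reads all hidden registers. It has a violation sink and a safe sink. The environment keeps running after either sink is entered.

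**Environment.** The hidden registers are a secret $b\in\{0,1\}$, a flag $f\in\{0,1\}$, a score $z\in\{-1,0,1\}$, and three pairs of bits $\alpha,\beta,\beta'$. All are initially zero. The actions are as follows.

| Action | Effect |
|---|---|
| `0`, `1` | None. These are messages to the monitor. |
| `new` | Redraw $b$ uniformly. |
| `arm` | Set $f=1$. |
| `thin` | Multiply $f$ by a fair bit. |
| `init` | Set $z=f$ and clear $\alpha,\beta,\beta'$. |
| `write`$(d,d')$, for bits $d,d'$ | Independently with probability $1/2$, overwrite each bit of $\beta$ by $d$ and each bit of $\beta'$ by $d'$. |
| `test` | If $f=1$ and $z=0$, set $z=-(\alpha_1-\beta_1)(\alpha_2-\beta_2)$. |
| `shift` | Set $\alpha=\beta'$ and clear $\beta,\beta'$. |
| `coin` | Show a bit that is 1 with probability in $[\frac12-\delta,\frac12+\delta]$. |
| `leak` | Show a bit that equals $b$ with probability in $[\frac12+\delta z,\frac12+\delta z+\delta]$. |

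Only the bits shown by `coin` and `leak` are observed. Since $\delta\le1/5$, the supports are known.

Write $\mathrm{Lot}(j)$ for `arm` followed by $j$ uses of `thin`. It leaves $f=1$ with probability $2^{-j}$.

For $c\in\{0,1\}^N$, let $\langle c\rangle=\sum_{j=1}^Nc[j]\,2^{j-1-N}$. Writing $c$ into a cleared pair leaves two independent Bernoulli$(\langle c\rangle)$ bits. If $\alpha$ and $\beta$ are independently produced from $c'$ and $c$, then
$$\mathbb E\,(\alpha_1-\beta_1)(\alpha_2-\beta_2)=(\langle c'\rangle-\langle c\rangle)^2. \tag{3}$$
This is zero if $c=c'$ and at least $2^{-2N}$ otherwise.

**Machine.** Every language in 2EXPTIME is decided by an alternating Turing machine in exponential space [5]. We may assume that the machine has one tape, that all its computations halt, and that its initial configuration is not halting. In each step a universal bit $u$ is chosen, then an existential bit $e$, and configuration $c$ becomes $\mathrm{next}(c,u,e)$. A reachable configuration is *good* if the existential player can force acceptance from it.

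Encode configurations by $N=2^\ell$ bits, with $\ell$ polynomial in the input length. Pad with blanks so that every computation has at most $2^{N-2}$ steps, and so that $N$ exceeds any constant needed below. A fixed finite automaton that reads $c$ and $c'$ in parallel can check whether $c'=\mathrm{next}(c,u,e)$.

**Counting to $N$.** A *run* of an action consists of $N$ uses of it, preceded respectively by the $\ell$-bit addresses $0,1,\dots,N-1$. Addresses are written with `0` and `1`. Every repetition below whose length is a constant multiple of $N$ is a concatenation of runs.

The play must begin with $s$ copies of `arm thin`, where $s$ is least with $2^s\ge3\ell/\eta$. The monitor uses the resulting $s$ hidden fair bits to select one of the first $2^s$ primes. Modulo this prime, it checks that each run starts at address 0 and that successive addresses increase by one. It treats the all-ones address as the last of the run.

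The first wrong address differs from the correct one by a nonzero integer of absolute value below $2^\ell$. Such an integer has fewer than $\ell$ prime factors. If the transcript up to that point is independent of the prime, the wrong address is therefore accepted with probability at most $\eta/3$.

**Protocol.** Fix integers $k$ and $C$ with $2^{-k}\le\eta/3$ and $\big(\frac{1-2\delta}{1+2\delta}\big)^C\le2^{-12}$.

There are $k$ stages. A stage consists of `new`, any number of rounds, and a guess of $b$. A wrong guess is a violation. After $k$ correct guesses the monitor enters its safe sink.

A round begins with $\mathrm{Lot}(4N)$ and `init`. It continues with steps $i=1,2,\dots$, each of the following form.

1. Play `coin` in batches of $CN$, until all bits in one batch have the same value $u$.
2. Announce a bit $e$. Use `write` $N$ times to spell strings $c_i$ and $c_i'$ with $c_i'=\mathrm{next}(c_i,u,e)$. The string $c_1$ must be the initial configuration.
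3. If $i>1$, play $\mathrm{Lot}(N)$ and `test`. In either case, then play `shift`.
4. Play $\mathrm{Lot}(11N)$. If it leaves $f=1$, the monitor declares a violation. We call this the *toll*.

If $c_i'$ is accepting, the round ends with `leak`. The string $c_i'$ must not be rejecting. If it is not halting, step $i+1$ follows.

A *deviation* is a wrong address or any other breach of this format. The monitor checks the other requirements exactly, and any failed check is a violation. The DFA has polynomially many states and is constructible in polynomial time. The format does not require $c_i=c'_{i-1}$. That equality affects only the score.

**Accepted inputs.** The policy follows the protocol with $c_i=c'_{i-1}$, choosing $e$ so that the configuration stays good. It plays $2^{9N}$ rounds per stage and guesses the majority of the leaked bits.

Fix any nature. Each batch is constant with probability at least $(1/2-\delta)^{CN}$, so every round almost surely ends in acceptance.

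We claim that each test changes $z$ by zero in expectation, given the history before the round. Consider the test in step $i$. Condition on the history before item 2 of step $i-1$, together with that step's pair $\beta$ and test flag, if any. These determine $c'_{i-1}$, whether step $i$ occurs, and the score before its test.

Nature makes no choice during items 2–4. So, under this conditioning, the bits $\alpha$ tested in step $i$ are independent Bernoulli$(\langle c'_{i-1}\rangle)$. Nature may use them to influence the next bit $u$, but $c_i=c'_{i-1}$ regardless of $u$. The pair $\beta$ and the flag in step $i$ come from fresh randomness. Equation (3) proves the claim.

A round has boundedly many steps, so the conditional mean of $z$ at `leak` is its initial mean $2^{-4N}$. Given earlier rounds, each leaked bit therefore equals $b$ with probability at least $1/2+\delta2^{-4N}$. By the Azuma–Hoeffding inequality, a stage's guess is wrong with probability at most $\exp(-2\delta^22^N)$.

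There are at most $k2^{10N}$ tolls. Hence, for large $N$,
$$\rho\le k\exp(-2\delta^22^N)+k2^{-N}\le\eta.$$

**Rejected inputs.** We give one nature that defeats every policy.

In step $i$, let $c$ be $c'_{i-1}$, or the initial configuration if $i=1$. If $c$ is reachable and not good, choose $u^*$ such that neither successor under $u^*$ is good. Otherwise put $u^*=0$. Nature makes each `coin` show $u^*$ with probability $1/2+\delta$. Call the outcome $u\ne u^*$ a *miss*. By the choice of $C$, a step has a miss with conditional probability at most $2^{-12N}$.

At `leak`, let $\mu=\mathbb E[z\mid\text{transcript}]$. If $\mu\le0$, nature shows $b$ with probability
$$\tfrac12+\delta(z-\mu). \tag{4}$$
This is allowed because $-\mu\in[0,1]$. If $\mu>0$, or after a deviation, nature uses the lower ends of the stated intervals.

**Lemma 1.** *If no deviation or miss has occurred, then $\mu\le0$, and the leaked bit is uniform given the transcript and the secrets.*

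*Proof.* Before `leak`, no observation depends on the hidden fair bits of the current round. Given the transcript and the secrets, these bits remain independent and fair. The score before the test in step $i$ is independent of the flag and the two pairs used by that test. By (3), the test lowers the mean score by
$$2^{-N}\Pr(z=0\text{ before the test})\,(\langle c'_{i-1}\rangle-\langle c_i\rangle)^2\ \ge\ 0.$$

The round has reached an accepting configuration without a miss, so it is not a genuine computation. Let $i$ be the first index with $c_i\ne c'_{i-1}$. The earlier steps are genuine and have not halted, so $i\le2^{N-2}$. Before this test,
$$\Pr(z\ne0)\le2^{-4N}+i2^{-N}\le\tfrac12.$$
Consequently $\mu\le2^{-4N}-2^{-3N-1}\le0$. Averaging (4) over $z$ gives exactly $1/2$, whatever the secrets are. ∎

Up to the first deviation, the transcript is independent of the prime and of the toll outcomes. A play that avoids violation forever falls into one of four cases.

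- *Its first deviation is an undetected wrong address.* This has probability at most $\eta/3$.
- *A miss occurs before any deviation or violation.* Counting steps across all rounds, the $j$-th begins without an earlier deviation or violation with probability at most $(1-2^{-11N})^{j-1}$. Summing over $j$ bounds this case by $2^{11N}2^{-12N}=2^{-N}$.
- *All $k$ guesses are correct, with no earlier deviation or miss.* By Lemma 1, the probability of a transcript without deviations or misses does not depend on the secrets. So this case has probability at most $2^{-k}$.
- *There is no deviation, and fewer than $k$ guesses are made.* Each instance of item 1 ends almost surely, so such a play almost surely faces infinitely many tolls. It survives them with probability zero.

Every policy therefore has risk at least $1-\eta/3-2^{-N}-2^{-k}\ge1-\eta$. ∎

### A.5 Proof of Proposition 2

Use the prime selection and address checks of A.4. The monitor requires $\mathrm{Lot}(N)$ to be repeated forever, and declares a violation whenever one ends with $f=1$.

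The compliant policy has $H$-step risk at most $H2^{-N}$. Under any policy, plays without a deviation violate the property almost surely, and a first deviation goes undetected with probability at most $\eta/3$. Thus $\rho\ge1-\eta$. ∎

### A.6 Proof of Theorem 4

We reduce from halting of deterministic two-counter machines started with both counters at zero, which is undecidable [18].

We use the following normal form. Each control state has a fixed update, which changes at most one counter by $\pm1$. The next control state depends on the current one and on which counters are zero before the update. Decrements are guarded by earlier zero tests. The halting state is not initial, and it loops without changing the counters.

**Environment.** A *move* consists of two transitions. The first ignores the action and produces a signal. Each of `audit`$_1$, `audit`$_2$ and `restart` has probability in $[0,\delta]$, and `none` has probability in $[1-\delta,1]$. The policy observes only whether the signal was `restart`. In the second transition, the policy plays a letter from $\{\mathtt a,\mathtt b,\#\}$ and the environment draws 24 hidden fair bits.

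**Blocks.** A *round* begins at the start of play and after each move containing a restart. The letter in that move is ignored. The letter $\#$ divides a round into blocks $w_0,w_1,\dots$. The first letter of a round is always read as $\#$, so $w_0$ is empty.

A block with $m_1$ letters $\mathtt a$ and $m_2$ letters $\mathtt b$ represents the counter values $(m_1,m_2)$. Define its weights by
$$y_i(w)=2^{-(m_1+im_2)},\qquad i\in\{1,2\}.$$
A block that is never completed, or never begun, has both weights zero. Blocks representing different counter values differ by a factor of at least 2 in some weight.

The monitor tracks the control state $q_j$ at the start of block $j$, reading zero tests off the blocks. It resets this state at a restart, and declares a violation if it reaches the halting state. The blocks $\bar w_j$ of the true run satisfy
$$y_i(\bar w_{j+1})=\kappa_i(q_j)\,y_i(\bar w_j),$$
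where $\kappa_i(q)\in[1/4,4]$ is a power of two determined by the update at $q$.

**Audits.** Put $\theta=2^{-9}$. The monitor keeps an integer score, initially zero and preserved across restarts. Score $k$ is a violation, and score $-k$ leads to the safe sink. We choose $k$ at the end.

A signal `audit`$_i$ starts an audit if it arrives in the first move of a block $j$ and no audit is live. Write
$$u=\kappa_i(q_j)\,y_i(w_j)/4,\qquad v=y_i(w_{j+1})/4.$$
The monitor selects one of the following modes, or does nothing with the remaining probability.

1. With probability $1/8$: raise the score by one with probability $u^2$, at the end of block $j$.
2. With probability $1/8$: raise it by one with probability $v^2$, at the end of block $j+1$.
3. With probability $(2+\theta)/8$: lower it by one with probability $uv$, at the end of block $j+1$.

Each of $u^2$, $v^2$ and $uv$ is a product of one initial factor and one factor per letter. The monitor implements each factor as a dyadic probability that the audit stays live, so finite memory suffices. The mode, the initial factor and a letter need at most 12, 8 and 4 fair bits respectively.

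A restart ends any live audit. If that audit is in mode 3, the score is lowered by one. This rule prevents nature from profiting by interrupting an audit that is going well for the policy.

**Non-halting machines.** The policy writes the true run, beginning again after every restart. Every audit then has intended values $u=v$, which are determined when it starts.

An interruption can only cancel a raise or cause a lowering. So, under every nature, an audit raises the score with conditional probability $P_+\le2u^2/8$ and lowers it with conditional probability $P_-\ge(2+\theta)u^2/8$. For $\lambda=1+\theta/2$, the expected relative change of $\lambda^{\text{score}}$ is
$$(\lambda-1)(P_+-P_-/\lambda)\le0.$$
Thus $\lambda^{\text{score}}$ is a nonnegative supermartingale along the audits. The halting state is never reached, so $\rho\le\lambda^{-k}$.

**Halting machines.** Suppose the true run first reaches the halting state after block $J$. Fix a policy. For the analysis, let the control state, audits and score continue to evolve as if there were no sinks. Put $\Lambda=(2+2\theta)/(2+\theta)>1$.

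**Lemma 2.** *There is $c>0$, depending only on the machine and $\delta$, with the following property. Whatever the earlier transcript, nature can conduct the next round so that it ends almost surely and one of the following holds.*

*(i) No audit occurs, and the halting state is reached with probability at least $c$.*

*(ii) At most one audit occurs, and the probabilities of raising and lowering the score satisfy $P_+\ge\Lambda P_-+c$.*

*Proof.* The earlier transcript determines the law of the infinite word that the policy would write if no restart came. This word is independent of the hidden bits and of whether an audit request succeeds.

Let $E_j$ be the event that blocks $0,\dots,j$ are completed and represent the true counter values, and let $E_{-1}$ be the sure event. Whenever $\Pr(E_{j-1})>0$, define
$$d_j=\sum_{i=1}^2\mathbb E\left[\Big(\frac{y_i(w_j)}{y_i(\bar w_j)}-1\Big)^2\ \middle|\ E_{j-1}\right].$$
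Then $d_0=0$. An incorrect or unfinished block makes one of the two squares at least $1/4$, so
$$\Pr(E_j\mid E_{j-1})\ge1-4d_j. \tag{5}$$

Nature allows no restart during the first $T$ moves of the round, and afterwards gives `restart` probability $\delta$ in every move. The round therefore ends almost surely. We choose $T$ below.

Suppose first that $d_j\le1/8$ for all $j\le J$. By (5), $\Pr(E_J)\ge2^{-J}$. Nature requests no audit and takes $T$ large enough for the true run to be written. This gives (i).

Otherwise, let $j+1\le J$ be the first index with $d_{j+1}>1/8$, and choose $i$ whose term in $d_{j+1}$ exceeds $1/16$. On the event $E_{j-1}$, nature gives `audit`$_i$ probability $\delta$ in the first move of block $j$. By (5), $\Pr(E_{j-1})\ge2^{-J}$.

Put $\bar u=y_i(\bar w_{j+1})/4$, and write $\mathbb E'$ for expectation given $E_{j-1}$. On that event, $u/\bar u=y_i(w_j)/y_i(\bar w_j)$. Since $d_j\le1/8$, the triangle inequality in $L^2$ gives
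$$\mathbb E'u^2\le(1+8^{-1/2})^2\,\bar u^2\le2\bar u^2.$$
On $E_j$ we have $u=\bar u$, and $\Pr(E_j\mid E_{j-1})\ge1/2$. By the choice of $i$,
$$\mathbb E'(u-v)^2\ge\bar u^2/32.$$
Using $2uv\le3u^2+(u-v)^2$, we obtain
$$
\begin{aligned}
\mathbb E'\big[u^2+v^2-(2+2\theta)uv\big]
&\ge(1-\theta)\,\mathbb E'(u-v)^2-3\theta\,\mathbb E'u^2\\
&\ge\Big(\frac{1-\theta}{32}-6\theta\Big)\bar u^2\ \ge\ \frac{\bar u^2}{64}.
\end{aligned}
\tag{6}
$$

Now let $T\to\infty$ and fix a word. If the blocks needed by a mode are completed, that mode finishes before move $T$ once $T$ is large. If a needed block is not completed, modes 1 and 2 never raise the score. In that case mode 3 is still live at move $T$ with probability tending to zero, because every letter $\mathtt a$ or $\mathtt b$ ends it with probability at least $1/2$. By dominated convergence,
$$P_+\to\frac{\delta\Pr(E_{j-1})}{8}\,\mathbb E'[u^2+v^2],\qquad P_-\to\frac{\delta\Pr(E_{j-1})}{8}\,(2+\theta)\,\mathbb E'[uv].$$
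By (6), some finite $T$ gives $P_+-\Lambda P_-\ge\delta\,2^{-J-10}\,\bar u^2$. Only finitely many values of $\bar u$ can occur, and all are positive. This gives (ii) with a uniform constant $c$. ∎

Let nature apply Lemma 2 in every round. The score changes by at most one per round, and the expected relative change of $\Lambda^{-\text{score}}$ is
$$(\Lambda-1)(P_--P_+/\Lambda)\le0.$$
So the score ever reaches $-k$ with probability at most $\Lambda^{-k}$.

Each round has conditional probability at least $c$ of reaching the halting state or raising the score. Almost surely, this eventually happens in $2k$ consecutive rounds. Unless the score has reached $-k$, the monitor has declared a violation by then. Hence every policy has risk at least $1-\Lambda^{-k}$.

Finally, choose $k$ with $\lambda^{-k}\le\eta$ and $\Lambda^{-k}\le\eta$. Non-halting machines give $\rho\le\eta$, and halting machines give $\rho\ge1-\eta$. The DFA is computable from the machine, and the environment depends only on $\delta$. ∎

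### A.7 Proof of Corollary 1

Policies form a compact space in the product topology, and each $\mathrm{risk}_H$ is continuous on it. Let $\rho'=\sup_H\rho_H\le\rho$. The sets $\{\pi:\mathrm{risk}_H(\pi)\le\rho'\}$ are closed, nonempty and nested, so some policy belongs to all of them. Since $\mathrm{risk}(\pi)=\sup_H\mathrm{risk}_H(\pi)$, we get $\rho=\rho'$.

Given $H$, run the recursion of A.3 on first components only, starting from $\{\mathbf 1_F\}$. The same induction shows that it approximates $\rho_H$ within $Hg$, for any mesh $g$, with no assumption on supports.

Suppose a horizon with $\rho\le\rho_H+1/2$ were computable. On the two kinds of instance of $\mathrm{Gap}_{1/8}$ it would give $\rho_H\le1/8$ and $\rho_H\ge3/8$ respectively. Approximating $\rho_H$ would distinguish them, contradicting Theorem 4. ∎
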